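# Sharp Gaussian Approximation for Generalized Linear Spectral Statistics of High-dimensional Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an $n\times n$ sample covariance matrix built from $N$ observations. Hu, Yang and Han proved a central limit theorem for the generalized linear spectral statistics (GLSS) $\operatorname{tr}f(S)B$, with finitely many analytic functions $f$ and one ancillary matrix $B$. We determine how the accuracy of this approximation depends on $B$, and how many ancillary matrices can be used at once. For any Hermitian $B$ and smooth $f$ with nondegenerate variance, the Kolmogorov distance to an explicit normal law is at most $C\,\mathbb E[|X_{11}|^4\min\{1,|X_{11}|^2/\sqrt{Nk_B}\}]$, where $k_B=\|B\|_F^2/\|B\|^2$. This bound tends to zero under four moments, is $O((Nk_B)^{-1/2})$ under six, and is attained at every rank. Under more moments, the statistics of $d$ orthonormal matrices $B_s$ are jointly Gaussian up to an error $N^{\epsilon}(d\|\sum_sB_s^2\|/N)^{1/2}$. In particular, compressions of $f(S)$ to subspaces of dimension up to $N^{1/3-\epsilon}$ are asymptotically Gaussian matrices.

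**MSC:** Primary 60B20, 62H10; secondary 60F05.

**Keywords:** Sample covariance matrix, generalized linear spectral statistics, Berry–Esseen bound, high-dimensional central limit theorem, Stein's method.

## 1. Introduction

Many multivariate procedures use a function of the sample covariance matrix, such as its inverse, its logarithm or a spectral projection. When the dimension $n$ is of the same order as the sample size $N$, such a function is not close to its population counterpart, and its fluctuations must be described by random matrix theory. The standard model is
$$S=N^{-1}\Sigma^{1/2}XX^*\Sigma^{1/2},$$
where $X$ is an $n\times N$ matrix with i.i.d. standardized entries. Bai and Silverstein [2] proved the central limit theorem (CLT) for $\operatorname{tr}f(S)$, and their assumptions were weakened in [20, 22]. Eigenvectors enter through the quadratic forms of $f(S)$, which were studied in [1, 22, 26].

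Hu, Yang and Han [14] joined these two lines by introducing the GLSS $\operatorname{tr}f(S)B$. They take a fixed number of analytic functions and one Hermitian matrix $B$ of rank $k_n$, whose nonzero eigenvalues stay away from zero and infinity. They show that the statistics, centered and multiplied by $\sqrt{N/k_n}$, are jointly asymptotically normal. The Wigner analogue is in [10]. Later work treats overlaps of sample and population eigenvectors [19] and spatial-sign covariance matrices [25].

A limit theorem of this kind does not say how the error depends on $B$. Nor does it allow a growing number of ancillary matrices, as is needed to treat $f(S)$ on a subspace of growing dimension. This paper addresses both points.

Three groups of earlier results are closest. First, for $B=I$, Cui, Hu, Bai and Hu [11] obtained the Kolmogorov rate $N^{-1/2+\epsilon}$, assuming ten moments and a Gaussian fourth moment. Chatterjee [9] gave total variation bounds for eigenvalue statistics when the entries are smooth functions of Gaussian variables, and Bao and He [4] found nearly optimal rates for Wigner matrices. Second, Koltchinskii [18] gave normal approximation bounds for $\operatorname{tr}f(S)B$ with Gaussian data, in dimension small compared with $N$. Third, for $f(x)=x$, a $k_n\times k_n$ Wishart matrix is close to a Gaussian matrix in total variation exactly when $k_n^3\ll N$ [7, 16]; see [12] for Wasserstein bounds. We know of no earlier error bound for a general $B$ when $n\asymp N$.

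Our contributions are the following.

- We prove a Berry–Esseen bound for GLSS in which $Nk_B$ plays the role of the sample size, where $k_B=\|B\|_F^2/\|B\|^2$. It has the form of Osipov's bound [21] for a sum of $Nk_B$ independent copies of $|X_{11}|^2$. It needs only four moments, and it is attained at every rank.
- We prove a joint Gaussian approximation for a growing number of ancillary matrices. For nonlinear $f$ and $n\asymp N$, it reaches the exponent $1/3$ known for Wishart matrices.
- We remove several assumptions of [14]. The spectrum of $B$ is arbitrary, and $f$ need only be smooth near the support of the deterministic spectral law. Neither $n/N$ nor the spectrum of $\Sigma$ has to converge. The mean and covariance are given by two short formulas.

We have not optimized the number of derivatives of $f$. The distance bounds assume a nondegenerate variance, as does [14, Proposition 1].

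Section 2 states the results and gives two examples. Section 3 applies them to subspaces of growing dimension. The proofs are in Appendices A–E.

**Notations.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\circ$ for the Hadamard product. The Kolmogorov distance is $d_K$. The distance $d_{BL}$ is the largest difference of expectations over 1-Lipschitz functions bounded by 1. Constants $c,C>0$ depend only on the constant $C_0$ below and, where these occur, on $\epsilon$ and on a moment bound.

## 2. Gaussian Approximation for GLSS

### 2.1. Preliminaries on the deterministic equivalent

For $z\in\mathbb C^+$, the equation
$$z=-\frac1{\underline m}+\frac1N\operatorname{tr}\Sigma(I+\underline m\Sigma)^{-1}\tag{2.1}$$
has a unique solution $\underline m=\underline m(z)\in\mathbb C^+$ [23]. It is the Stieltjes transform of a probability measure on $[0,\|\Sigma\|(1+\sqrt{n/N})^2]$. Extend it by conjugation, and put
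$$b=-z\underline m,\qquad \Pi=(b\Sigma-zI)^{-1},\qquad L=(I+\underline m\Sigma)^{-1}=-z\Pi,\qquad K=I-L=b\Sigma\Pi .$$
Then $n^{-1}\operatorname{tr}\Pi$ is the Stieltjes transform of the generalized Marchenko–Pastur law $\nu$, denoted $F^{c_n,H_n}$ in [14]. By (2.1),
$$b=1-N^{-1}\operatorname{tr}K,\qquad 1/\underline m=-z+N^{-1}\operatorname{tr}\Sigma L.\tag{2.2}$$

Since $\Im b\le0$ on $\mathbb C^+$, each eigenvalue of $\Pi$ is the Stieltjes transform of a probability measure. The average of these measures is $\nu$. Hence $\Pi$, $K$, $b$ and $1/\underline m$ are analytic outside $\operatorname{supp}\nu$.

### 2.2. Main theoretical results

Fix $C_0\ge1$, and let $m$ be a sufficiently large absolute integer.

**Assumption 2.1.** The entries of $X$ are i.i.d., with $\mathbb EX_{11}=0$, $\mathbb E|X_{11}|^2=1$ and $\mathbb E|X_{11}|^4\le C_0$. They are real, or complex with $\mathbb EX_{11}^2=0$. Also $n\le C_0N$.

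**Assumption 2.2.** The matrix $\Sigma$ is nonrandom, $\Sigma\succeq0$ and $\|\Sigma\|\le C_0$. In the real case, $\Sigma$ and the ancillary matrices are real.

It is convenient to merge $f$ and $B$ into one object. A *test function* is a nonrandom Borel map $\mathbf f$ from $\mathbb R$ to the $n\times n$ Hermitian matrices (real in the real case) that is $C^{m+1}$ on $\mathcal U=\{x:\operatorname{dist}(x,\operatorname{supp}\nu)<1/C_0\}$. If $S=\sum_i\lambda_iu_iu_i^*$, put
$$\mathcal T(\mathbf f)=\sum_iu_i^*\mathbf f(\lambda_i)u_i,\qquad |\mathbf f|_F=\max_{l\le m+1}\sup_{\mathcal U}\|\mathbf f^{(l)}\|_F,\qquad|\mathbf f|_{op}=\max_{l\le m+1}\sup_{\mathcal U}\|\mathbf f^{(l)}\|.$$
Thus $\mathcal T(\sum_sf_sB_s)=\sum_s\operatorname{tr}f_s(S)B_s$.

As in [14], let $\upsilon=1+|\mathbb EX_{11}^2|^2$ and $\mu=\mathbb E|X_{11}|^4-\upsilon-1$. A subscript $i$ denotes evaluation at $z_i$, and divided differences at $z_1=z_2$ are derivatives. Define
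$$\varrho(z_1,z_2)=\frac{\underline m_2^{-1}-\underline m_1^{-1}}{z_1-z_2},\qquad\tau_B(z_1,z_2)=\frac1N\operatorname{tr}B\frac{K_1-K_2}{z_1-z_2},$$
$$J_B(z)=\Sigma^{1/2}\Pi\,\big(bB+z\tau_B(z,z)I\big)\,\Pi\Sigma^{1/2}.$$
With $J_1=J_B(z_1)$ and $J_2=J_{B'}(z_2)$, the mean and covariance kernels are
$$\mathcal E_B(z)=\frac{\upsilon-1}N\varrho(z,z)\operatorname{tr}KJ_B+\frac\mu N\operatorname{tr}(K\circ J_B),\tag{2.3}$$
$$\mathcal C_{B,B'}(z_1,z_2)=\upsilon\Big[\varrho\operatorname{tr}J_1J_2+\frac{\varrho^2}N\operatorname{tr}(J_1K_2)\operatorname{tr}(K_1J_2)\Big]+\mu\operatorname{tr}(J_1\circ J_2).\tag{2.4}$$

We integrate these kernels with the Helffer–Sjöstrand formula, as in [20]. Let $\psi$ be a smooth cutoff that equals 1 within distance $1/(3C_0)$ of $\operatorname{supp}\nu$, vanishes beyond distance $2/(3C_0)$, and has $C^{m+1}$ norm at most $C$. Let $\psi_0$ be a fixed even cutoff, equal to 1 near 0 and supported in $[-1,1]$. Put
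$$B_{\mathbf f}(x+iy)=\frac1\pi\,\bar\partial\Big[\psi_0(y)\sum_{l\le m}(\psi\mathbf f)^{(l)}(x)\frac{(iy)^l}{l!}\Big].$$
Then $(\psi\mathbf f)(\lambda)=\int B_{\mathbf f}(z)(\lambda-z)^{-1}d^2z$. Define the real quantities
$$W(\mathbf f)=\sqrt N\Big[\mathcal T(\mathbf f)-\int\big(\operatorname{tr}\Pi(z)B_{\mathbf f}(z)+\mathcal E_{B_{\mathbf f}(z)}(z)\big)d^2z\Big],$$
$$\Omega(\mathbf f,\mathbf g)=\iint\mathcal C_{B_{\mathbf f}(z_1),B_{\mathbf g}(z_2)}(z_1,z_2)\,d^2z_1\,d^2z_2 .$$
If $\mathbf f=fB$ with $f$ analytic, Stokes' theorem turns each integral into the usual contour integral $-\frac1{2\pi i}\oint f(z)(\cdots)\,dz$ of the kernel evaluated at $B$.

Finally, let
$$\Lambda(\delta)=\mathbb E\big[|X_{11}|^4\min\{1,\delta|X_{11}|^2\}\big].$$
For $\delta\le1$ we have $\Lambda(\delta)\ge\delta/8$, because $t^2\min(1,t)\ge(t-\frac12)/4$ for $t\ge0$.

**Theorem 2.1** [One statistic]. *Suppose that Assumptions 2.1 and 2.2 hold. Let $|\mathbf f|_F\le1$ and $|\mathbf f|_{op}\le\rho$, where $N^{-1/2}\le\rho\le1$. Put $\delta=\rho/\sqrt N$.*

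*(i) For $|t|\le C_0$,*
$$\big|\mathbb Ee^{itW(\mathbf f)}-e^{-t^2\Omega(\mathbf f,\mathbf f)/2}\big|\le C\Lambda(\delta).$$

*(ii) If $\Omega(\mathbf f,\mathbf f)\ge1/C_0$, then*
$$d_K\big(W(\mathbf f),\,\mathcal N(0,\Omega(\mathbf f,\mathbf f))\big)\le C\Lambda(\delta).$$

For $\mathbf f=fB/\|B\|_F$ with $\|f\|_{C^{m+1}(\mathcal U)}\le1$, the bound is $C\Lambda((Nk_B)^{-1/2})$. For $0<s\le1$, this is at most
$$C\,\mathbb E|X_{11}|^{4+2s}\,(Nk_B)^{-s/2}.$$

**Remark 2.1.** Under the assumptions of [14], $\|B\|_F^2\asymp k_B\asymp k_n$, and $\Lambda(\delta)\to0$ by dominated convergence. Part (i), applied to linear combinations of $f_1B,\dots,f_rB$, gives the joint asymptotic normality in Theorems 2.1–2.3 of [14]. Different functions may now have different ancillary matrices.

Our proof does not use the formulas of [14], and we have not matched (2.4) to them term by term. Expanding (2.3) gives their mean correction, except that their factor $\widetilde U_n^1(z,z)$ contains one more power of $\Sigma$. Homogeneity in $\Sigma$ suggests that this is a misprint.

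**Theorem 2.2** [A growing number of statistics]. *For every $\epsilon>0$ there is $q=q(\epsilon)$ with the following property. Suppose that Assumptions 2.1 and 2.2 hold and $\mathbb E|X_{11}|^q\le C_0$. Let $\mathbf f_1,\dots,\mathbf f_d$ satisfy $|\sum_sv_s\mathbf f_s|_F\le\|v\|$ for all $v\in\mathbb R^d$, and let $\boldsymbol\Omega=(\Omega(\mathbf f_s,\mathbf f_t))_{s,t}\succeq I/C_0$. Put $\rho_*=\mathbb E|\sum_s\xi_s\mathbf f_s|_{op}$, where the $\xi_s$ are independent uniform signs. Then*
$$d_{BL}\big((W(\mathbf f_1),\dots,W(\mathbf f_d)),\,\mathcal N(0,\boldsymbol\Omega)\big)\le CN^{\epsilon}\rho_*\sqrt{d/N}.$$

Take $\mathbf f_s=fB_s$, with $\|f\|_{C^{m+1}(\mathcal U)}\le1$ and $\operatorname{tr}B_sB_t=\mathbb I_{\{s=t\}}$. The matrix Khintchine inequality [24] states that $\mathbb E\|\sum\xi_sB_s\|\le(2\log(2n)\|\sum B_s^2\|)^{1/2}$. After adjusting $\epsilon$, the bound becomes
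$$CN^\epsilon\Big(\frac dN\Big\|\sum_sB_s^2\Big\|\Big)^{1/2}.\tag{2.5}$$
Thus, given enough moments and a nondegenerate covariance, any $N^{1/2-c}$ orthonormal matrices can be used together. So can $N^{1-c}$ diagonal entries of $f(S)$.

### 2.3. Two explicit examples

**Example 1.** Let $\Sigma=I$ and $c_n=n/N$. Then $\Pi=s(z)I$, where $s=1/(b-z)$, and $J_B=bs^2B$ for traceless $B$. By (2.2),
$$\operatorname{Cov}_\nu\Big(\frac1{x-z_1},\frac1{x-z_2}\Big)=\frac{s_1-s_2}{z_1-z_2}-s_1s_2=s_1s_2\tau_I=c_n\varrho\,b_1b_2s_1^2s_2^2 .$$
Letting $z_2\to\infty$ gives $\operatorname{Cov}_\nu((x-z)^{-1},x)=-c_nbs^2$. Hence, for $\operatorname{tr}B=0$,
$$\Omega(fB,fB)=\frac\upsilon{c_n}\operatorname{Var}_\nu(f)\|B\|_F^2+\frac\mu{c_n^2}\operatorname{Cov}_\nu(f,x)^2\sum_aB_{aa}^2.\tag{2.6}$$
Since $\operatorname{Var}_\nu(x)=c_n$, this is at least $\min\{\upsilon,\mathbb E|X_{11}|^4-1\}\,c_n^{-1}\operatorname{Var}_\nu(f)\|B\|_F^2$. Also $\Omega(fB,fI)=0$ and $\mathcal E_B=0$ for traceless $B$.

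**Example 2.** Let $\Sigma=I$, $f(x)=x$, and let $B$ be diagonal. Expanding the kernels at infinity gives
$$W(fB)=\sqrt N\operatorname{tr}(S-I)B,\qquad\Omega(fB,fB)=(\mathbb E|X_{11}|^4-1)\|B\|_F^2.$$
This case shows that the two theorems cannot be improved in general, apart from the factor $N^\epsilon$.

**Proposition 1.** *Consider the setting of Example 2.*

*(i) Fix an entry law with $\mathbb E(|X_{11}|^2-1)^3\ne0$, the value $+\infty$ being allowed. Let $B=I_{k_n}\oplus0$. For all large $Nk_n$, the distance $d_K(W(fB),\mathcal N(0,\Omega(fB,fB)))$ is at least $c\Lambda((Nk_n)^{-1/2})$, where $c>0$ depends only on the law.*

*(ii) Let the entries be real Gaussian, $d=n=N$ and $B_s=e_se_s^\top$, so that $d\|\sum B_s^2\|/N=1$. Then the $d_{BL}$ distance between $(W(fB_s))_{s\le d}$ and $\mathcal N(0,\boldsymbol\Omega)$ does not tend to zero.*

## 3. Application to Subspaces of Growing Dimension

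The eigenspace test of [14] uses the trace of a compression of $f(S)$. Theorem 2.2 describes the whole compressed matrix when the subspace is not too large. Let the data be real, and let $P$ be a nonrandom real $n\times k_n$ matrix with orthonormal columns. On symmetric matrices, $d_{BL}$ refers to the Frobenius norm.

**Corollary 3.1.** *Suppose that $X$ and $\Sigma$ are as in Theorem 2.2, and that $\|f\|_{C^{m+1}(\mathcal U)}\le1$.*

*(i) Suppose that $\Omega(fB,fB)\ge\|B\|_F^2/C_0$ for all $B=PEP^\top$ with $E$ symmetric. Then $\sqrt NP^\top f(S)P$ is within $d_{BL}$ distance $CN^\epsilon\sqrt{k_n^3/N}$ of the Gaussian symmetric matrix whose mean and covariance are given in Section 2.2.*

*(ii) Suppose that $\Sigma=I$, $\mathbb EX_{11}^4=3$, $n\ge N/C_0$ and $\operatorname{Var}_\nu(f)\ge1/C_0$. Then*
$$\sqrt{\frac n{\operatorname{Var}_\nu(f)}}\Big(P^\top f(S)P-\int f\,d\nu\cdot I_{k_n}\Big)$$
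*is within the same distance of a GOE matrix with off-diagonal variance 1.*

## Appendix A. Resolvent estimates

### A.1. Truncation

Put $q_0=N^{-1}\mathbb E|X_{11}|^2\mathbb I_{\{|X_{11}|>\sqrt N\}}$, so that $N^2q_0\le\Lambda(1/N)$. If $q_0>0$, mark every entry of modulus above $\sqrt N$, and also mark every entry independently with probability $q_0$. The probability of a mark lies in $[q_0,2q_0]$, and a marked entry has conditional second moment at most $N+1$.

There is therefore a variable bounded by $C\sqrt N$ with the same mean and real covariance matrix as a marked entry: add random signs along the principal axes to the mean. Replace the marked entries by independent copies of it. The new entries are i.i.d., have the same first and second moments as before, and satisfy
$$|X_{aj}|\le C\sqrt N.$$

The matrix $X$ changes with probability at most $C\Lambda(1/N)$, and $\mu$ changes by at most $C\Lambda(1/N)$. Each moment $m_q=\mathbb E|X_{11}|^q$ with $q\ge2$, and each $\Lambda(\delta)$ with $\delta\ge1/N$, grows by at most a constant factor. Appendices A–D use the new entries. In particular, $m_6/N\le C\Lambda(1/N)$.

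### A.2. Changing one entry

Spectral parameters range over a bounded subset of $\mathbb C\setminus\mathbb R$. Let $\eta$ be the minimum of 1 and their distances to $\mathbb R$. The symbols $\lesssim$ and $O(\cdot)$ hide a factor $C\eta^{-p_0}$, where $p_0$ is an absolute constant. For example, $\|\Pi\|\lesssim1$ and $1/|\underline m|\lesssim1$.

A bound of this kind on a Banach-valued analytic function passes to its divided differences. This is immediate if $|z_1-z_2|\ge\eta/2$, and follows from Cauchy's estimate otherwise.

Let $Y=N^{-1/2}\Sigma^{1/2}X$, $G=(S-z)^{-1}$, $T=\Sigma^{1/2}\oplus I_N$, and
$$\mathcal G=\begin{pmatrix}-zI&Y\\Y^*&-I\end{pmatrix}^{-1}=\begin{pmatrix}G&GY\\Y^*G&Y^*GY-I\end{pmatrix},\qquad\mathsf R=T\mathcal GT .$$
The singular value decomposition gives $\|\mathcal G\|\lesssim1$ for every $X$. The letter $a$ indexes the first $n$ coordinates, $j$ indexes the last $N$, and $k=(a,j)$. For a matrix $\mathsf Q$ of order $n+N$, put
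$$[\mathsf Q]_k^2=|\mathsf Q_{aj}|^2+|\mathsf Q_{ja}|^2+N^{-1}\big(|\mathsf Q_{aa}|^2+|\mathsf Q_{jj}|^2\big).$$
Then $\sum_k[\mathsf Q]_k^2\le C\|\mathsf Q\|_F^2$. The $2\times2$ block of $\mathsf Q$ on $\{a,j\}$ has norm at most $\sqrt N[\mathsf Q]_k$.

A tilde denotes the value after adding $h$ to $X_k$, where $|h|\le C\sqrt N$. With $V=N^{-1/2}(he_ae_j^*+\bar he_je_a^*)$, the resolvent identity gives
$$(I+\mathsf RV)^{-1}=I-\tilde{\mathsf R}V,\qquad\tilde{\mathcal G}=\mathcal G-\mathcal GTHT\mathcal G,\qquad H=V(I+\mathsf RV)^{-1}=V-V\tilde{\mathsf R}V.\tag{A.1}$$
So $H$ is supported on the block, $\|H\|\lesssim|h|/\sqrt N$, and its diagonal entries are $O(|h|^2/N)$.

Write $\mathbb E_k$ for expectation over $X_k$ alone, and put $\chi_k=1+|X_k|$. Let $\chi$ be a copy of $\chi_k$ independent of $X$.

**Lemma A.1.** *For a square integrable Hilbert-valued function $\Phi(X)$,*
$$\operatorname{Var}\Phi\le\tfrac43\,\mathbb E\sum_k\sup_{|h|\le2\chi}\|\tilde\Phi-\Phi\|^2 .$$

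*Proof.* The Efron–Stein inequality gives $\operatorname{Var}\Phi\le\sum_k\mathbb E\operatorname{Var}_k\Phi$. The conditional variance does not depend on $X_k$. Whatever the value of $X_k$, it is at most the mean square change of $\Phi$ when $X_k$ is resampled. Restrict to the event $|X_k|\le2$, which has probability at least $3/4$. ∎

**Lemma A.2.** *Let $\mathcal B$ be nonrandom, let $\mathcal Q$ be $\mathcal G_1\mathcal B$ or $\mathcal G_1\mathcal B\mathcal G_2$, and put $\mathsf Q=T\mathcal QT$. For every $X$ and every matrix $\Theta$, with suprema over $|h|\le2\chi$,*
$$\sum_k\sup|\operatorname{tr}\Theta(\tilde{\mathcal Q}-\mathcal Q)|^2\lesssim\chi^4N^{-1}\|\mathcal B\|^2\|\Theta\|_F^2,\tag{A.2}$$
$$\sum_k\sup\|\operatorname{diag}(\tilde{\mathsf Q}-\mathsf Q)\|_F^2\lesssim\chi^4N^{-1}\|\mathcal B\|_F^2,\tag{A.3}$$
$$\sum_k\sup\|\tilde{\mathcal Q}-\mathcal Q\|_F^4\lesssim\chi^4N^{-1}\|\mathcal B\|^2\|\mathcal B\|_F^2 .\tag{A.4}$$
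*Also $[\tilde{\mathsf Q}]_k\lesssim(1+|h|)[\mathsf Q]_k$.*

*Proof.* By (A.1), with $H_2=0$ in the case of one resolvent,
$$\tilde{\mathcal Q}-\mathcal Q=-\mathcal G_1TH_1T\mathcal Q-\mathcal QTH_2T\mathcal G_2+\mathcal G_1T(H_1\mathsf QH_2)T\mathcal G_2 .$$
For any $\mathsf Q'$ we have $|\operatorname{tr}H\mathsf Q'|\lesssim\chi^2N^{-1/2}[\mathsf Q']_k$. So the first two terms contribute $O(\chi^4N^{-1}(\|\mathcal Q\Theta\|_F^2+\|\Theta\mathcal Q\|_F^2))$ to (A.2). Taking $\Theta=Te_ie_i^*T$ and summing over $i$ bounds their contribution to (A.3).

In the third term, $H_1\mathsf QH_2$ is supported on the block. Its norm is $O(\chi^2N^{-1}\|\mathcal B\|)$, so the term contributes $O(\chi^4N^{-1}\|\mathcal B\|^2\sum_k[T\mathcal G_2\Theta\mathcal G_1T]_k^2)$ to (A.2). Its norm is also $O(\chi^2N^{-1/2}[\mathsf Q]_k)$, which completes (A.3).

Let $\ell_k$ be the sum of the norms of rows $a,j$ of $T\mathcal Q$ and of columns $a,j$ of $\mathcal QT$. Then
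$$\|\tilde{\mathcal Q}-\mathcal Q\|_F\lesssim\chi N^{-1/2}\ell_k,\qquad\ell_k\lesssim\|\mathcal B\|,\qquad\sum_k\ell_k^2\lesssim N\|\mathcal B\|_F^2,$$
and (A.4) follows. Finally, the block of $\tilde{\mathsf Q}-\mathsf Q$ has norm $O(|h|/\sqrt N)$ times that of the block of $\mathsf Q$. ∎

For nonrandom $\Theta$, the two lemmas give
$$\operatorname{Var}\operatorname{tr}\Theta\mathcal Q\lesssim N^{-1}\|\mathcal B\|^2\|\Theta\|_F^2,\qquad\sum_i\operatorname{Var}\mathsf Q_{ii}\lesssim N^{-1}\|\mathcal B\|_F^2.\tag{A.5}$$

### A.3. Means and moments

Let $r$ be column $j$ of $Y$, and let a subscript $\circ$ indicate that this column is removed. Put $\beta=1-r^*Gr=-\mathcal G_{jj}$ and $\mathcal M=\mathcal G_1(B\oplus0)\mathcal G_2$. From $G-G_\circ=-G_\circ rr^*G=-Grr^*G_\circ$ we get
$$r^*G=\beta r^*G_\circ,\qquad r^*G_1BG_2=\beta_1r^*G_{1\circ}BG_{2\circ}-\mathcal M_{jj}\,r^*G_{2\circ}.\tag{A.6}$$
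We use [3, Lemma B.26]: for nonrandom $Q$ and $q\ge2$,
$$\mathbb E|r^*Qr-N^{-1}\operatorname{tr}\Sigma Q|^q\le CN^{-q}\big(\|Q\|_F^q+m_{2q}\|Q\|^{q-2}\|Q\|_F^2\big).\tag{A.7}$$

**Lemma A.3.** *We have*
$$\|\mathbb EG-\Pi\|_F\lesssim N^{-1/2},\qquad|\mathbb E\beta-b|\lesssim N^{-1},$$
$$\|\mathbb EG_1BG_2-\Pi_1(B+\tau_B\Sigma)\Pi_2\|_F\lesssim N^{-1/2}\|B\|,\qquad|\mathbb E\mathcal M_{jj}-\tau_B|\lesssim N^{-3/2}\|B\|_F,$$
*where $\tau_B=\tau_B(z_1,z_2)$. The off-diagonal blocks of $\mathbb E\mathcal G$ and $\mathbb E\mathcal M$ have norms $O(N^{-1/2})$ and $O(N^{-1/2}\|B\|)$, respectively.*

*Proof.* Take $\|B\|=1$. Let $\zeta$ be $\beta$ or $\mathcal M_{jj}$, and let $Q$ be $G$ or $G_1BG_2$. We claim that for nonrandom $A$,
$$N\,\mathbb E[\zeta\,r^*Q_\circ Ar]=\mathbb E\zeta\cdot\mathbb E\operatorname{tr}\Sigma QA+O(N^{-1/2}\|A\|_F).\tag{A.8}$$
By (A.5), $\operatorname{Var}\zeta\lesssim1/N$. With (A.7) and Cauchy–Schwarz, this lets us replace $Nr^*Q_\circ Ar$ by $\operatorname{tr}\Sigma Q_\circ A$. Next, since $\|r^*G\|\lesssim1$, the difference $\operatorname{tr}\Sigma(Q-Q_\circ)A$ is a sum of at most two terms $O(\|A'r\|)$, with $A'$ independent of $r$ and $\|A'\|_F\lesssim\|A\|_F$. Its mean modulus is thus $O(N^{-1/2}\|A\|_F)$. Finally, (A.5) bounds the covariance of $\zeta$ and $\operatorname{tr}\Sigma QA$. This proves (A.8).

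Let $\Im z>0$. Write $\mathbb E\beta=-z\mathfrak m$, where $\mathfrak m=N^{-1}\mathbb E\operatorname{tr}(Y^*Y-z)^{-1}$. Jensen's inequality gives $\Im\mathfrak m\ge c\eta$. By (A.6), (A.8) and duality in $A$,
$$\|I+z\mathbb EG-\mathbb E\beta\cdot\Sigma\,\mathbb EG\|_F\lesssim N^{-1/2}.$$
Since $\Im\beta\le0$, it follows that $\|\mathbb EG-(\mathbb E\beta\cdot\Sigma-z)^{-1}\|_F\lesssim N^{-1/2}$.

Take traces and use $\mathbb E\operatorname{tr}SG=N(1-\mathbb E\beta)$. This shows that $\mathfrak m$ solves (2.1) at a point $z'=z+O(1/N)$. We conclude by the stability argument of [13]. If $|z'-z|\le\eta/2$, uniqueness gives $\mathfrak m=\underline m(z')=\underline m(z)+O(1/N)$. Otherwise $1\lesssim1/N$, and the same bound is trivial. This proves the first two estimates.

By exchangeability, $\mathbb E\mathcal M_{jj}=N^{-1}\mathbb E\operatorname{tr}BG_2SG_1$. Also
$$G_2SG_1=\frac{z_1G_1-z_2G_2}{z_1-z_2}.\tag{A.9}$$
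So the first estimate gives the fourth. Now (A.6) and (A.8) give
$$\mathbb E[(I+z_1G_1)BG_2]=b_1\Sigma\,\mathbb E[G_1BG_2]-\tau_B\Sigma\Pi_2$$
up to $O(N^{-1/2})$ in Frobenius norm. Solving for $\mathbb E[G_1BG_2]$ gives the third estimate.

Since $\mathbb Er=0$, we may center $\beta$ and $\mathcal M_{jj}$ when taking expectations in (A.6). By Cauchy–Schwarz, every row of $\mathbb EY^*G$ and of $\mathbb EY^*G_1BG_2$ then has norm $O(1/N)$. The other blocks follow by taking adjoints. ∎

**Lemma A.4.** *Let $\mathsf Q$ be $T\mathcal G(B\oplus0)T$ or $T\mathcal MT$. If $q\ge2$ and $m_q\le C$, then*
$$\Big(\mathbb E\sum_k[\mathsf Q]_k^q\Big)^{1/q}\lesssim\Big(\|B\|_F^2\,(\|B\|/\sqrt N)^{q-2}\Big)^{1/q}.$$
*Also $\mathbb E\sum_k[\mathsf R]_k^4\lesssim1$. Both bounds remain true if the $k$th summand is evaluated at $X_k=0$.*

*Proof.* In this proof the hidden power of $\eta$ may be proportional to $q$. The diagonal entries satisfy the bound deterministically.

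Put $\lambda=N^{-q/2}\|B\|^{q-2}\|B\|_F^2$. It suffices to show that each row of the lower left block has $q$th moment $O(\lambda)$ in the $\ell^q$ norm. Rosenthal's inequality gives
$$\mathbb E\|r^*Q\|_{\ell^q}^q\le CN^{-q/2}\|Q\|^{q-2}\|Q\|_F^2$$
for nonrandom $Q$. With (A.6), this settles the case of one resolvent. The choice $B=I$ gives the bound for $\mathsf R$.

For two resolvents, let $Q=G_{1\circ}BG_{2\circ}$. The row equals
$$\beta_1r^*Q\Sigma^{1/2}-\beta_1(r^*Qr)\,r^*G_2\Sigma^{1/2}.$$
Rosenthal's inequality handles the first term. In the second, split $r^*Qr$ into $N^{-1}\operatorname{tr}\Sigma Q=O(N^{-1/2}\|B\|_F)$ and a centered part. The trace part contributes $O(N^{-q/2}\|B\|_F^qN^{1-q/2})=O(\lambda)$. For the centered part, use $\|r^*G_2\|\lesssim1$, then (A.7) and $m_{2q}\le CN^{q/2}m_q$.

For the last claim, the value at $X_k=0$ is independent of $X_k$. On $\{|X_k|\le2\}$ it is dominated by the actual value, by Lemma A.2. ∎

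## Appendix B. Decomposition over the entries

In this appendix, test functions are $C^{m+1}$ on $\mathbb R$ and supported in $[-C,C]$. Their norms are taken over $\mathbb R$, and the cutoff $\psi$ is omitted. Let $W_k$ be the value of $W$ at $X_k=0$, and let $\Delta_k=W-W_k$.

**Proposition B.1.** *There are real random variables $U_k(\mathbf f)$ and $\Gamma_k(\mathbf f,\mathbf g)$, linear in each argument, and random Hilbertian seminorms $w_k$ and $\omega_k$, with the following properties. We have $\mathbb E_kU_k=0$, the seminorm $w_k$ does not depend on $X_k$, and*
$$|U_k|+|\Delta_k|\le C\chi_k^2w_k,\quad|\Gamma_k(\mathbf f,\mathbf g)|\le C\chi_k^2w_k(\mathbf f)w_k(\mathbf g),\quad w_k\le C\chi_k\omega_k,\quad\sum_k\omega_k(\mathbf f)^2\le C|\mathbf f|_F^2.\tag{B.1}$$
*Suppose that $\mathbf f$ and $\mathbf g$ satisfy the norm bounds of Theorem 2.1, and put $\varepsilon=\delta+\Lambda(1/N)$. Then $|\Omega(\mathbf f,\mathbf g)|\le C$, $\mathbb EW(\mathbf f)^2\le C$, and*
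$$\mathbb E\Big|W(\mathbf f)-\sum_kU_k(\mathbf f)\Big|\le C\varepsilon,\tag{B.2}$$
$$\sum_k\mathbb E\big|\mathbb E_k[U_k(\mathbf f)\Delta_k(\mathbf g)-\Gamma_k(\mathbf f,\mathbf g)]\big|+\mathbb E\Big|\sum_k\Gamma_k(\mathbf f,\mathbf g)-\Omega(\mathbf f,\mathbf g)\Big|\le C\varepsilon.\tag{B.3}$$
*Moreover, for $q\ge2$ with $m_q\le C$, and for all $\lambda\ge0$,*
$$\mathbb E\sum_k\big(w_k(\mathbf f)^q+\omega_k(\mathbf f)^q\big)\le C\delta^{q-2},\qquad\operatorname{Var}\sum_k(\omega_k(\mathbf f)-\lambda)_+^2\le C\delta^2.\tag{B.4}$$

The construction is a pathwise form of the cumulant expansion of [17]. Steps 1–5 treat resolvents, and Step 6 integrates over $z$.

Let $B,B'$ be complex matrices, symmetric in the real case, with Frobenius norms at most 1 and spectral norms at most $\rho$. Put
$$\theta=-\tau_B(z,z)/\underline m,\qquad A=(B+\theta I)\Pi,\qquad\mathsf A=T\mathcal G(A\oplus0)T,\qquad\mathsf M=T\mathcal G(B\oplus0)\mathcal GT.$$
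Then $|\theta|\lesssim N^{-1/2}$, $\|A\|_F\lesssim1$, $\|A\|\lesssim\rho$ and $J_B=b\Sigma^{1/2}\Pi A\Sigma^{1/2}$. We have $K'=\underline m'\Sigma L^2$ and $N^{-1}\operatorname{tr}K'=\underline m+z\underline m'$. Also $\underline m'\ne0$ by (2.1). These give
$$z\theta=N^{-1}\operatorname{tr}\Sigma L^2(B+\theta I),\qquad\text{that is,}\qquad\theta=zN^{-1}\operatorname{tr}\Sigma\Pi A.\tag{B.5}$$

**Step 1: dependence on one entry.** Fix $k$, and put $x=X_k$, $y=x/\sqrt N$ and $\kappa=\mathbb E|x|^2x$. Write $\mathsf r=\begin{pmatrix}\alpha&u\\v&\gamma\end{pmatrix}$ for the block of $\mathsf R$, and put
$$p=\mathsf A_{ja},\quad g=N^{-1/2}\mathsf A_{aa},\quad q_1=\mathsf M_{ja},\quad q_2=\mathsf M_{aj},\quad q_3=N^{-1/2}(\gamma\mathsf M_{aa}+\alpha\mathsf M_{jj}).$$
These letters denote values at $X_k=0$. A hat denotes the actual value. Let $w$ be $[\mathsf A]_k+[\mathsf M]_k$ evaluated at $X_k=0$, and put
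$$t=|u|+|v|+N^{-1/2}+|y|\lesssim1,\qquad\bar e=\mathbb E_k[\chi_k^4t^2]\le C(|u|^2+|v|^2+m_6/N).$$

By (A.1), passing from $0$ to $x$ multiplies the blocks of $\mathsf R,\mathsf A,\mathsf M$ on the left by $(I+\mathsf rV)^{-1}$. The block of $\mathsf M$ is also multiplied on the right by $(I+V\mathsf r)^{-1}$. Explicitly,
$$(I+\mathsf rV)^{-1}=\frac1D\begin{pmatrix}1+vy&-\alpha y\\-\gamma\bar y&1+u\bar y\end{pmatrix},\qquad(I+V\mathsf r)^{-1}=\frac1D\begin{pmatrix}1+u\bar y&-\gamma y\\-\alpha\bar y&1+vy\end{pmatrix},$$
where $D=(1+u\bar y)(1+vy)-\alpha\gamma|y|^2$. The first identity in (A.1) shows that $1/|D|\lesssim1$. Hence
$$D^{-1}=1-u\bar y-vy+\alpha\gamma|y|^2+O(t^2|y|^2).\tag{B.6}$$

Let $\Delta_k$ be the increment of $\sqrt N\operatorname{tr}GB$, which is $-\sqrt N\operatorname{tr}H\mathsf M$ with $\mathsf M$ taken at $X_k=0$. We obtain the exact formulas
$$D\hat\alpha=\alpha,\quad D\hat\gamma=\gamma,\quad D\hat u=(1+vy)u-\alpha\gamma y,\quad D\hat v=(1+u\bar y)v-\alpha\gamma\bar y,$$
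$$D\hat p=(1+u\bar y)p-\bar x\gamma g,\qquad D\hat g=(1+vy)g-N^{-1/2}\alpha yp,$$
$$D\Delta_k=-x(1+u\bar y)q_1-\bar x(1+vy)q_2+|x|^2q_3 .$$
These formulas and the two matrices above give
$$\begin{aligned}&\hat\alpha-\alpha,\ \hat\gamma-\gamma=O(t|y|),&&\hat u-u+\alpha\gamma y,\ \hat v-v+\alpha\gamma\bar y=O(t^2|y|),\\&\hat g=g+O(wt|y|),&&\hat p=p-\bar x\gamma g+O(w\chi_kt|y|),\\&\hat q_3=q_3+O(wt^2),&&\hat q_1-q_1+\bar xq_3,\ \hat q_2-q_2+xq_3=O(w\chi_kt^2).\end{aligned}\tag{B.7}$$

**Step 2: definition of $U_k$ and $\Gamma_k$.** Recall that $\mathbb Ex^2=\upsilon-1$. The following identities hold up to $O(w\bar e/N)$. The first two use (B.6) and the exact formulas, and the third uses (B.7).
$$\mathbb E_k[x\hat p]=-\gamma g-\frac{\upsilon-1}{\sqrt N}vp-\frac{m_4}N\alpha\gamma^2g+\frac\kappa N\alpha\gamma p+\frac{\gamma g(\bar\kappa u+\kappa v)}{\sqrt N},$$
$$\mathbb E_k[\hat\gamma\hat g]=\gamma g+\frac2N\alpha\gamma^2g,\qquad\frac{\mathbb E_k[\hat v\hat p]}{\sqrt N}=\frac{vp}{\sqrt N}+\frac{\upsilon-1}N\alpha\gamma^2g .$$
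By (B.7), each of the last three terms of the first identity equals the $\mathbb E_k$-mean of its hatted version, with the same error. Define
$$\Upsilon_k=-\hat\gamma\hat g-\frac{\upsilon-1}{\sqrt N}\hat v\hat p-\frac\mu N\hat\alpha\hat\gamma^2\hat g+\frac\kappa N\hat\alpha\hat\gamma\hat p+\frac{\hat\gamma\hat g(\bar\kappa\hat u+\kappa\hat v)}{\sqrt N},$$
$$U_k=(\Upsilon_k-x\hat p)-\mathbb E_k[\Upsilon_k-x\hat p].$$
Since $m_4=\mu+2+(\upsilon-1)^2$, we have $\mathbb E_k[\Upsilon_k-x\hat p]=O(w\bar e/N)$. Lemma A.4 gives $\mathbb E\sum_kw^2\lesssim1$ and $\mathbb E\sum_k\bar e^2\lesssim m_6^2$. By Cauchy–Schwarz,
$$\sum_k\mathbb E\big|\mathbb E_k[\Upsilon_k-x\hat p]\big|\lesssim m_6/N\lesssim\varepsilon.\tag{B.8}$$
Step 1 also gives, up to $O(w\chi_k^2t^2)$,
$$U_k=-xp+(|x|^2-1)\gamma g,\qquad\Delta_k=-xq_1-\bar xq_2+|x|^2q_3.\tag{B.9}$$

Now build $U_k$, $p$, $\gamma g$ and $w$ from $(z_1,B)$. Build $\Delta_k$, $q_1,q_2,q_3$ and $w'$ from $(z_2,B')$. Let $t$ be the sum of its two versions. Define
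$$\Gamma_k=\upsilon\hat p\hat q_2+\mu\hat\gamma\hat g\hat q_3-\kappa\hat p\hat q_3-\hat\gamma\hat g(\kappa\hat q_1+\bar\kappa\hat q_2).$$
We have $\upsilon+\mu=m_4-1$, and $q_1=q_2$ in the real case. By (B.7) and (B.9), both $\mathbb E_k[U_k\Delta_k]$ and $\mathbb E_k\Gamma_k$ therefore equal
$$\upsilon pq_2+(m_4-1)\gamma gq_3-\kappa pq_3-\gamma g(\kappa q_1+\bar\kappa q_2)+O(ww'\bar e).$$
Hölder's inequality and Lemma A.4 with $q=2,4$ give
$$\sum_k\mathbb E\big|\mathbb E_k[U_k\Delta_k-\Gamma_k]\big|\lesssim\delta+m_6/N\lesssim\varepsilon.\tag{B.10}$$
The same expansions give $|U_k|\lesssim\chi_k^2w$, $|\Delta_k|\lesssim\chi_k^2w'$ and $|\Gamma_k|\lesssim\chi_k^2ww'$.

**Step 3: two summation rules.** Each of $N^{-1/2}\mathsf R$, $\mathsf A$ and $\mathsf M$ has the form in Lemma A.2, with $\|\mathcal B\|_F\lesssim1$ and $\|\mathcal B\|\lesssim\rho$. Let each of $\mathbf p,\mathbf q$ be the vector of the first $n$, or the last $N$, diagonal entries of one of these matrices. Let $\mathsf C$ be an off-diagonal block of one of them.

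Let $\mathbf p_*,\mathbf q_*$ be the approximations of $\mathbb E\mathbf p,\mathbb E\mathbf q$ given by Lemma A.3. That lemma and (A.5) give
$$\|\mathbf p\|\lesssim1,\quad\mathbb E\|\mathbf p-\mathbb E\mathbf p\|^2\lesssim1/N,\quad\|\mathbb E\mathbf p-\mathbf p_*\|\lesssim\delta,\quad\|\mathsf C\|\lesssim\rho,\quad\|\mathbb E\mathsf C\|\lesssim\delta.$$
Whenever the dimensions match, it follows that
$$\mathbb E|\mathbf p^\top\mathsf C\mathbf q|\lesssim\delta,\qquad\mathbb E|\mathbf p^\top\mathbf q-\mathbf p_*^\top\mathbf q_*|\lesssim\delta.\tag{B.11}$$
For the first rule, replace $\mathbf p,\mathbf q$ by their means at cost $O(\rho/\sqrt N)$, and apply the first bound in (A.5). For the second, expand around the means. The linear terms are $O(\delta)$ in $L^2$ by the same bound. The quadratic term is $O(1/N)$ in $L^1$, and $1/N\le\delta$.

Every term containing $\kappa$ or $\bar\kappa$ in $\sum_k\Upsilon_k$ or $\sum_k\Gamma_k$ is a sum of forms $\mathbf p^\top\mathsf C\mathbf q$. It is therefore $O(\delta)$ in $L^1$. Every term containing $\mu$ is a sum of products of an inner product over $a$ and an inner product over $j$.

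For $\tau=\tau_{B'}(z_2,z_2)$ we have
$$b_2\Pi_2(B'+\tau\Sigma)\Pi_2-\tau\Pi_2=\Pi_2(b_2B'+z_2\tau I)\Pi_2.$$
So the second rule gives, up to $O(\delta)$ in $L^1$,
$$\frac1N\sum_k\hat\alpha\hat\gamma^2\hat g=\frac{\operatorname{tr}(K\circ J_B)}{\sqrt N},\qquad\sum_k\hat\gamma\hat g\hat q_3=\operatorname{tr}(J_1\circ J_2).\tag{B.12}$$

**Step 4: the mean.** Put $b_N=1-N^{-1}\operatorname{tr}SG=b-zN^{-1}\operatorname{tr}(G-\Pi)$. Then
$$\sum_kx\hat p=\sqrt N\operatorname{tr}SGA,\qquad-\sum_k\hat\gamma\hat g=\sqrt Nb_N\operatorname{tr}\Sigma GA.$$
Since $b\Sigma G-SG=\Pi^{-1}(G-\Pi)$, identity (B.5) yields
$$b_N\operatorname{tr}\Sigma GA-\operatorname{tr}SGA=\operatorname{tr}(G-\Pi)B+(b_N-b)\operatorname{tr}\Sigma(G-\Pi)A .$$
The last term is $O(N^{-3/2})$ in $L^1$, by (A.5) and Lemma A.3.

In the real case, $\sum_k\hat v\hat p=\operatorname{tr}GSGA\Sigma$. By (A.9), this equals $\operatorname{tr}K'A\Sigma=\varrho(z,z)\operatorname{tr}KJ_B$ up to $O(N^{-1/2})$ in $L^1$. Together with (B.8) and Step 3, we obtain
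$$\mathbb E\Big|\sqrt N\big(\operatorname{tr}(G-\Pi)B-\mathcal E_B\big)-\sum_kU_k\Big|\lesssim\varepsilon.\tag{B.13}$$

**Step 5: the covariance.** We have $\sum_k\hat p\hat q_2=\operatorname{tr}A\Sigma G_2B'G_2SG_1$. By (A.9), this is a divided difference of $\zeta\mapsto\zeta\operatorname{tr}A\Sigma G_2B'G(\zeta)$, with $A$ held fixed. Write $\tau_{il}=\tau_{B'}(z_i,z_l)$. By (A.5) and Lemma A.3, the sum equals $\operatorname{tr}A\Sigma\Pi_2Q$ up to $O(\delta)$ in $L^1$, where
$$(z_1-z_2)Q=(B'+\tau_{22}\Sigma)L_2-(B'+\tau_{12}\Sigma)L_1 .$$

Put $\theta_2=-\tau_{22}/\underline m_2$, $B_2=B'+\theta_2I$ and $d_{12}=\varrho\,\underline m_1\underline m_2$. Then
$$(z_1-z_2)Q=B_2(L_2-L_1)-(\theta_2\underline m_1+\tau_{12})\Sigma L_1,\qquad L_2-L_1=(z_1-z_2)d_{12}\Sigma L_1L_2 .$$
By (2.2), $\tau_I(z_1,z_2)=\underline m_1+z_2d_{12}$. Using (B.5), we get
$$\theta_2\underline m_1+\tau_{12}=\tau_{B_2}(z_1,z_2)-z_2\theta_2d_{12}=d_{12}N^{-1}\operatorname{tr}B_2\Sigma L_2(L_1-L_2).$$
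Therefore
$$Q=d_{12}B_2\Sigma L_1L_2+d_{12}^2N^{-1}\operatorname{tr}(B_2\Sigma^2L_1L_2^2)\,\Sigma L_1.$$
Since $b\Pi=\underline mL$, the trace $\operatorname{tr}A\Sigma\Pi_2Q$ is the square bracket in (2.4). With Step 3, this proves
$$\mathbb E\Big|\sum_k\Gamma_k-\mathcal C_{B,B'}(z_1,z_2)\Big|\lesssim\delta.\tag{B.14}$$

The coefficients of $\mu$ in $\sqrt N\mathcal E_B$ and $\mathcal C_{B,B'}$ are $O(1)$. So (B.13) and (B.14) hold with error $O(\varepsilon)$ when the kernels use the value of $\mu$ before truncation.

**Step 6: integration.** We have $\|B_{\mathbf f}(z)\|_F\le C\eta^m|\mathbf f|_F$ and $\|B_{\mathbf f}(z)\|\le C\eta^m|\mathbf f|_{op}$. Insert $B=B_{\mathbf f}(z_1)$ and $B'=B_{\mathbf g}(z_2)$ in $U_k$ and $\Gamma_k$, integrate, and take real parts. This defines $U_k(\mathbf f)$ and $\Gamma_k(\mathbf f,\mathbf g)$.

Let $p_0$ dominate all hidden exponents above. Build $\mathsf A,\mathsf M$ at $z$ from $B_{\mathbf f}(z)$, and set
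$$w_k(\mathbf f)^2=\int\eta^{-2p_0}\big([\mathsf A]_k^2+[\mathsf M]_k^2\big)\Big|_{X_k=0}d^2z,\qquad\omega_k(\mathbf f)^2=\int\eta^{-4p_0}\big([\mathsf A]_k^2+[\mathsf M]_k^2\big)d^2z.$$
For $m$ a large multiple of $p_0$, the factor $\eta^m$ absorbs all negative powers of $\eta$.

Now (B.1) follows from Step 2, Cauchy–Schwarz and Lemma A.2. The bounds (B.2) and (B.3) follow from (B.10), (B.13) and (B.14). The bounds on $\Omega$ and $\mathbb EW^2$ follow from $\|J_B\|_F\lesssim1$, (A.5) and Lemma A.3. The moment bound in (B.4) follows from Jensen's inequality and Lemma A.4.

It remains to bound the variance of $\Phi=\sum_k(\omega_k-\lambda)_+^2$. On a Hilbert space, $x\mapsto(\|x\|-\lambda)_+^2$ has a 2-Lipschitz gradient that vanishes at 0. So changing one entry changes $\Phi$ by at most
$$\sum_{\mathsf Q\in\{\mathsf A,\mathsf M\}}\int\Big(\eta^{-2p_0}\big|\operatorname{tr}\Theta_{\mathsf Q}(z)(\tilde{\mathsf Q}-\mathsf Q)\big|+C\eta^{-4p_0}\|\tilde{\mathsf Q}-\mathsf Q\|_F^2\Big)d^2z.$$
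The matrices $\Theta_{\mathsf Q}$ represent the gradient at $X$. They do not depend on which entry is changed, and $\int\|\Theta_{\mathsf Q}\|_F^2d^2z\le C\sum_k\omega_k^2\le C$. The deterministic bounds (A.2) and (A.4) thus apply. Lemma A.1 gives $\operatorname{Var}\Phi\le C\delta^2\,\mathbb E\chi^4$. ∎

## Appendix C. Proof of Theorem 2.1

**Removing the cutoff.** Let $\psi_1$ be a smooth cutoff with values in $[0,1]$ and $C^{m+1}$ norm at most $C$, equal to 1 near $\operatorname{supp}\nu$ and supported in $\{\psi=1\}$. The kernel $\mathcal E_I$ is analytic outside $\operatorname{supp}\nu$ and is $O(|z|^{-3})$ at infinity. Stokes' theorem therefore gives $W(N^{-1/2}\psi_1I)=\operatorname{tr}\psi_1(S)-n$. By (B.2) with $\delta=1/N$,
$$\mathbb P\big(\psi(\lambda_i)\ne1\text{ for some }i\big)\le\mathbb E[n-\operatorname{tr}\psi_1(S)]\le C\Lambda(1/N).$$
So truncating $X$ and replacing $\mathbf f$ by $\psi\mathbf f$ changes the statistics only on one event of probability at most $C\Lambda(1/N)$. We may thus use Proposition B.1 here and in Appendix D.

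**A Stein identity.** Write $\Lambda=\Lambda(\delta)$ and $\Omega=\Omega(\mathbf f,\mathbf f)$. Then $\varepsilon\le C\Lambda$ and $\mathbb E[\chi^4\min(1,\delta\chi^2)]\le C\Lambda$. Let $\phi\in C^1$ satisfy $|\phi|,|\phi'|\le C$. Let $\operatorname{osc}(x,r)$ be the oscillation of $\phi'$ on $[x-r,x+r]$.

We perturb one coordinate at a time, in the spirit of [8]. Since $\mathbb E_kU_k=0$,
$$\mathbb E[U_k\phi(W)]=\mathbb E[U_k(\phi(W)-\phi(W_k))].$$
Replace the right side successively by $\mathbb E[U_k\Delta_k\phi'(W_k)]$, by $\mathbb E[\Gamma_k\phi'(W_k)]$, and by $\mathbb E[\Gamma_k\phi'(W)]$. By (B.3), the second replacement costs $C\varepsilon$ in total. By (B.1), the other two cost at most
$$C\,\mathbb E[\chi_k^4w_k^2\operatorname{osc}(W_k,C\chi_k^2w_k)].$$

The pair $(w_k,W_k)$ is independent of $X_k$. So we may replace $\chi_k$ by $\chi$ in this bound and then insert the factor $\frac43\mathbb I_{\{|X_k|\le2\}}$. On that event, $w_k+|W-W_k|\le C\omega_k$. Summing over $k$ and using (B.2) and (B.3), we get
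$$\big|\mathbb E[W\phi(W)-\Omega\phi'(W)]\big|\le C\Lambda+C\,\mathbb E\Big[\chi^4\sum_k\omega_k^2\operatorname{osc}(W,C\chi^2\omega_k)\Big].\tag{C.1}$$

By (B.1) and (B.4), $\mathbb E(\sum\omega_k^3)^2\le C\,\mathbb E\sum\omega_k^4\le C\delta^2$. Also $\min(1,\chi^2\omega_k)\le\min(1,\delta\chi^2)(1+\omega_k/\delta)$. Hence
$$\mathbb E\Big[\chi^4(1+|W|)\sum_k\omega_k^2\min(1,\chi^2\omega_k)\Big]\le C\Lambda.\tag{C.2}$$

**Part (i).** Take $\phi(x)=e^{itx}$. By (C.1) and (C.2), the characteristic function $\varphi$ of $W$ satisfies $|\varphi'(t)+\Omega t\varphi(t)|\le C\Lambda$ for $|t|\le C_0$. Integrating proves (i).

**Part (ii).** We derive a self-bounding inequality for $d_K$, a device used in [5, 11]. Let $0<\vartheta\le1$. Let $h$ equal 1 on $(-\infty,x_0]$, equal 0 on $[x_0+\vartheta,\infty)$, and be linear in between. Let $Z\sim\mathcal N(0,\Omega)$.

The bounded solution of Stein's equation $\Omega\phi'(x)-x\phi(x)=h(x)-\mathbb Eh(Z)$ satisfies $|\phi|,|\phi'|\le C$. The equation then gives
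$$\operatorname{osc}(x,r)\le C(1+|x|)\min(1,r)+C\min(1,r/\vartheta)\,\mathbb I_{\{|x-x_0|\le\vartheta+r\}}.$$
The first term is handled by (C.2).

For the second, condition on $\chi$ and group the $\omega_k$ dyadically. Since $\omega_k\le C$, only levels $l\ge0$ with $2^l\delta\le C$ occur. Put $\Phi_0=\sum_k\omega_k^2$ and $\Phi_l=4\sum_k(\omega_k-2^{l-2}\delta)_+^2$ for $l\ge1$. The latter dominates the sum of $\omega_k^2$ over $2^{l-1}\delta<\omega_k\le2^l\delta$.

By (B.4), $\mathbb E\Phi_l\le C4^{-l}$ and $\operatorname{Var}\Phi_l\le C\delta^2$. So for any event $E$,
$$\mathbb E[\Phi_l\mathbb I_E]\le C4^{-l}\mathbb P(E)+C\delta\,\mathbb P(E)^{1/2}\le C\pi_l\,\mathbb P(E)+C\delta(2^l\delta)^{1/2},$$
where $\pi_l=4^{-l}+(2^{-l}\delta)^{1/2}$. Over our range of $l$, both $\sum2^l\pi_l$ and $\sum(2^l\delta)^{1/2}$ are bounded.

Put $r_l=C\chi^22^l\delta$ and $E_l=\{|W-x_0|\le\vartheta+r_l\}$. Then $\mathbb P(E_l)\le C\min(1,\vartheta+r_l)+2d_K$, and so
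$$\min(1,r_l/\vartheta)\,\mathbb P(E_l)\le C2^l\min(1,\delta\chi^2)(1+d_K/\vartheta).$$
Summing over $l$ gives
$$\sum_l\min(1,r_l/\vartheta)\,\mathbb E[\Phi_l\mathbb I_{E_l}]\le C\min(1,\delta\chi^2)(1+d_K/\vartheta)+C\delta.$$
Multiply by $\chi^4$, take expectations and use (C.1). Since $x_0$ is arbitrary,
$$d_K\le C_1\vartheta+C_1\Lambda(1+d_K/\vartheta)$$
for a constant $C_1$. Choose $\vartheta=2C_1\Lambda$; if this exceeds 1, the claim is trivial. ∎

## Appendix D. Proofs of Theorem 2.2 and Corollary 3.1

Put $\delta_*=\rho_*/\sqrt N$ and $\mathfrak d=\sqrt d\,\delta_*$. Write $\mathbf f_v=\sum_sv_s\mathbf f_s$. Let $\mathbf W,\mathbf U_k,\boldsymbol\Delta_k$ and $\boldsymbol\Gamma_k$ be the vectors and matrices obtained by evaluating at $\mathbf f_1,\dots,\mathbf f_d$. Put $\bar w_k^2=\sum_sw_k(\mathbf f_s)^2=\mathbb E_\xi w_k(\mathbf f_\xi)^2$.

For every sign vector $\xi$,
$$d/C_0\le\Omega(\mathbf f_\xi,\mathbf f_\xi)\le C|\mathbf f_\xi|_F^2\le CN|\mathbf f_\xi|_{op}^2.$$
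So $\mathfrak d\ge cd/N$, and the exceptional event of Appendix C is negligible. We may assume $N^\epsilon\mathfrak d\le1$, and hence $d\le CN$.

**Vector estimates.** Apply Proposition B.1 to $\mathbf f_\xi/\sqrt d$ and $\mathbf f_{\xi'}/\sqrt d$, and average over independent sign vectors $\xi,\xi'$. The Khintchine–Kahane inequalities give $\|x\|\le C\,\mathbb E|\xi^\top x|$, $\|Q\|_F\le C\,\mathbb E|\xi^\top Q\xi'|$ and $\mathbb E|\mathbf f_\xi|_{op}^l\le C\rho_*^l$. Therefore
$$\mathbb E\Big\|\mathbf W-\sum_k\mathbf U_k\Big\|+\sum_k\mathbb E\big\|\mathbb E_k[\mathbf U_k\boldsymbol\Delta_k^\top-\boldsymbol\Gamma_k]\big\|_F+\mathbb E\Big\|\sum_k\boldsymbol\Gamma_k-\boldsymbol\Omega\Big\|_F\le C\mathfrak d,\tag{D.1}$$
$$\mathbb E\sum_k\bar w_k^{\,l}\le Cd\,\delta_*^{\,l-2}\qquad(2\le l\le q).\tag{D.2}$$

**Interpolation.** Following Bonis [6], we expand to high order along the Ornstein–Uhlenbeck semigroup. Let $h$ be 1-Lipschitz, let $Z\sim\mathcal N(0,\boldsymbol\Omega)$, and put
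$$P_th(x)=\mathbb Eh\big(e^{-t}x+\sqrt{1-e^{-2t}}Z\big),\qquad g=\nabla P_th.$$
Gaussian integration by parts and Bessel's inequality for Hermite polynomials give the dimension-free bounds
$$\|\nabla^ig(x)\|_F\le C_ie^{-t}t^{-i/2}\qquad(i\ge0).\tag{D.3}$$
Also $\frac d{dt}\mathbb EP_th(\mathbf W)=\mathbb E[\langle\boldsymbol\Omega,\nabla g(\mathbf W)\rangle-\langle\mathbf W,g(\mathbf W)\rangle]$.

Let a prime denote the value after resampling $X_k$, and put $\mathbf D_k=\mathbf W'-\mathbf W$. Then
$$\mathbb E[\mathbf U_k'\mid X]=0,\qquad\mathbb E[\mathbf U_k'\mathbf D_k^\top\mid X]=\mathbb E_k[\mathbf U_k\boldsymbol\Delta_k^\top],\qquad\mathbb E[\boldsymbol\Gamma_k'\mid X]=\mathbb E_k\boldsymbol\Gamma_k.$$
By (D.1), (D.3) and exchangeability, $-\frac d{dt}\mathbb EP_th(\mathbf W)$ equals
$$\sum_k\mathbb E\big\langle\mathbf U_k',\,g(\mathbf W+\mathbf D_k)-g(\mathbf W)-\nabla g(\mathbf W)\mathbf D_k\big\rangle-\sum_k\mathbb E\big\langle\boldsymbol\Gamma_k',\,\nabla g(\mathbf W+\mathbf D_k)-\nabla g(\mathbf W)\big\rangle$$
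up to an error $C\mathfrak de^{-t}(1+t^{-1/2})$.

Fix an integer $M$ with $\epsilon(M-2)\ge1/2$, and take $q$ large in terms of $M$. Expand both sums by Taylor's formula, with remainders involving $\nabla^Mg$. By (B.1), (D.2) and (D.3), the remainders total at most $Ce^{-t}t^{-M/2}d\,\delta_*^{M-1}$. The other terms pair $\nabla^ig(\mathbf W)$, for $2\le i<M$, with the tensors
$$\sum_k\mathbf U_k'\otimes\mathbf D_k^{\otimes i}\qquad\text{and}\qquad\sum_k\boldsymbol\Gamma_k'\otimes\mathbf D_k^{\otimes(i-1)}.$$

**The tensor bound.** The triangle inequality would lose a factor $\sqrt d$ here. Instead, write either tensor as $\sum_kT_k(s,I)$, where $s$ is its first index and $I$ collects the others. By (B.1), there are $t_{k,I}\ge0$ such that, for all $v\in\mathbb R^d$,
$$\Big|\sum_sv_sT_k(s,I)\Big|\le\omega_k(\mathbf f_v)\,t_{k,I},\qquad\sum_It_{k,I}^2\le C(\chi_k\chi_k')^{4i+4}\,\bar w_k^{2i}.$$
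The bound $\sum_k\omega_k(\mathbf f_v)^2\le C\|v\|^2$ holds for every $X$ and $v$. Apply Cauchy–Schwarz in $k$, take the supremum over unit $v$ for each $I$, and sum over $I$. This gives
$$\Big\|\sum_kT_k\Big\|_F^2\le C\sum_{k,I}t_{k,I}^2.$$
Since $\bar w_k$ is independent of $(\chi_k,\chi_k')$, the right side has mean at most $Cd\,\delta_*^{2i-2}$ by (D.2).

**Conclusion.** We have shown that
$$\Big|\frac d{dt}\mathbb EP_th(\mathbf W)\Big|\le C\mathfrak de^{-t}\Big(1+t^{-1/2}+\sum_{i=2}^{M-1}\delta_*^{i-2}t^{-i/2}+\sqrt d\,\delta_*^{M-2}t^{-M/2}\Big).$$
Put $t_0=N^{2\epsilon}\delta_*^2\le1$. The integral over $[t_0,\infty)$ is at most
$$C\mathfrak d\big(\log(2N)+\sqrt d\,N^{-\epsilon(M-2)}\big)\le CN^\epsilon\mathfrak d.$$
Since $\mathbb E\|\mathbf W\|+\mathbb E\|Z\|\le C\sqrt d$, we also have $|\mathbb Eh(\mathbf W)-\mathbb EP_{t_0}h(\mathbf W)|\le C\sqrt{t_0d}=CN^\epsilon\mathfrak d$. This proves Theorem 2.2. ∎

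**Proof of Corollary 3.1.** Take $B_s=PE_sP^\top$, where $(E_s)$ is the standard orthonormal basis of the symmetric $k_n\times k_n$ matrices. Then $d\le k_n^2$. The matrix $\sum\xi_sE_s$ is a Wigner matrix with bounded entries, so $\rho_*\le C\sqrt{k_n}$. Theorem 2.2 gives (i).

For (ii), we may assume that $k_n^3\le N$ and that $N$ is large. Split $B$ into its traceless part and a multiple of $I$. Example 1 gives
$$\Omega(fB,fB)=2c_n^{-1}\operatorname{Var}_\nu(f)\|B\|_F^2+a_n(\operatorname{tr}B)^2/n,\qquad\mathcal E_B=\mathcal E_I\operatorname{tr}B/n,$$
where $|a_n|\le C$ and $a_n$ does not depend on $B$. So (i) applies. After rescaling, the Gaussian covariance differs from that of the GOE only in the direction of $I_{k_n}$, by at most $Ck_n/n$. The mean correction has Frobenius norm at most $C\sqrt{k_n/N}$. Both differences are within the stated error. ∎

## Appendix E. Proof of Proposition 1

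(i) The statistic is a multiple of a sum of $M=Nk_n$ independent copies of $\zeta$, the standardization of $|X_{11}|^2-1$. Lower bounds for such sums are classical [15]; we include a short argument.

Let $\Lambda=\Lambda(M^{-1/2})$, $t\in[1,2]$ and $v=t\zeta/\sqrt M$. Put $R(t)=M\,\mathbb E[e^{iv}-1-iv+v^2/2]$. Then $|R(t)|\le C\Lambda$. The characteristic function of the standardized sum is $e^{-t^2/2}(1+R(t))$, up to an error $C\Lambda^2$. We have
$$\Re R-\Im R=M\,\mathbb Eg(v),\qquad g(v)=\cos v-1+v^2/2+v-\sin v.$$
Here $|g(v)|\le C|v|^3$, $g(v)\sim v^3/6$ at 0, and $g(v)\ge c\min(v^2,v^3)$ for $v\ge0$.

Suppose first that $\mathbb E\zeta^3=\infty$. Then $\sqrt M\Lambda\to\infty$. Since $\zeta$ is bounded below, $M\,\mathbb Eg(v)\ge c\Lambda-CM^{-1/2}\ge c\Lambda/2$ for large $M$. Otherwise $\Lambda\asymp M^{-1/2}$, and $M^{3/2}\mathbb Eg(v)\to t^3\mathbb E\zeta^3/6\ne0$ uniformly in $t$.

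In both cases, $\Re R-\Im R$ has constant sign and modulus at least $c\Lambda$ on $[1,2]$. Let $\phi\ge0$ be a nonzero smooth function supported in $[1,2]$, and put $h(x)=\int\phi(t)(\cos tx-\sin tx)\,dt$. The expectations of $h$ under the standardized sum and under $\mathcal N(0,1)$ differ by at least $c\Lambda$. They differ by at most $\|h'\|_{L^1}d_K$, which proves (i).

(ii) The coordinates $W_s=\sqrt N(S_{ss}-1)$ are i.i.d., and $\boldsymbol\Omega=2I$. The chi-square characteristic function gives $\sqrt N\,\mathbb E\sin W_1\to-4/(3e)$. Hence the 1-Lipschitz function $N^{-1/2}\sum_s\sin W_s$ has a normal limit with mean $-4/(3e)$. Under $\mathcal N(0,2I)$, its limit is normal with mean zero. ∎
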